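# On quadrature bounds for random 0/1 D-Opt and MESP, and a matching low-degree barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how tight an efficiently computable upper bound can be on a standard benchmark for 0/1 D-optimality: select $s$ rows of an $n\times m$ matrix with independent standard normal entries, where $m$ and $n-s$ are proportional to $n$. This is equivalent to maximum-entropy sampling on a random projection. We describe Gauss and Gauss–Radau quadrature values $g_0>g_1>\cdots$ that converge to the limiting normalized optimum. Asymptotically, the spectral, natural, diagonal, factorization, linx and BQP bounds, with scalar scaling, are no better than $g_2$. We give semidefinite bounds that are valid for every instance. With high probability, they come within any fixed $\varepsilon$ of $g_4$ in polynomial time, and of $g_k$, $k\ge5$, in time $\exp(n^\delta)$ for every $\delta>(k-4)/(k-2)$. Conversely, for each $k\ge4$, we construct random instances of normalized value at least $g_k-o(1)$ that polynomials of degree $o(n^{(k-3)/(k-1)})$ cannot separate from the benchmark. So the exponents match at every step. The converse concerns low-degree polynomials, and not arbitrary algorithms.

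## 1 Introduction

The 0/1 D-optimality problem (0/1 D-Opt) asks for $s$ out of $n$ design points in $\mathbb R^m$ whose information matrix has the greatest determinant. The maximum-entropy sampling problem (MESP) asks for a principal submatrix of a covariance matrix, of given order, with the greatest determinant. Exact algorithms for both problems depend on upper bounds.

Ponte, Fampa and Lee [PFL] proved that the two problems are equivalent, and they transferred bounds between them. On design matrices with independent normal entries, they observed that the usual ranking of the bounds changes. They also observed, without an explanation, that the gaps shrink as the greatest eigenvalue of the covariance matrix gains multiplicity. We take up the question behind these experiments: how much of the gap can an efficient bound remove?

**Brief literature review.** The basic bounds for MESP are the spectral and diagonal bounds, the NLP bound [AFLW], the factorization bound [Ni], the BQP bound [An1] and the linx bound [An2]; see [FL]. Recent refinements include [SK, AFLLP]. The main bound for 0/1 D-Opt is the natural bound, which on our instances coincides with NLP-Id [PFL]. Bounding one log-determinant by quadrature, from traces of powers, is classical; see [BG], and recently [Sa]. Our task is to control these traces for exponentially many submatrices at once. Certificates for the norms of all small row submatrices of a Gaussian matrix appear in [DHPT].

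Our bounds use the hierarchy of [La], and we analyze them with Kikuchi matrices [WEM]. For tensors with independent entries, the trade-off between time and certified value is due to [BGL, RRS], and its logarithmic loss was removed in [KX]. Our tensors have dependent entries, as in the theory of graph matrices [AMP]. We handle them by comparing moments with those in a smaller dimension, an idea taken from [BvH].

For the barrier, we follow the quiet-planting approach to certification of [BKW], within the low-degree framework surveyed in [KWB]. Quadrature was used to hide a planted distribution, in a different setting, in [DKS].

**Organization and contributions.** In §2, we define the random instances and the values $g_k$, and we place the basic bounds on this scale. Let
$$\delta_k:=(k-4)/(k-2),\qquad\text{so that}\qquad \delta_4=0,\quad \delta_5=\tfrac13,\quad \delta_6=\tfrac12,\ \dots$$
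In §3, we introduce the quadrature bounds. On the random instances, they come within any fixed $\varepsilon$ of $g_4$ in polynomial time, and of $g_k$ in time $\exp(n^\delta)$ for $\delta>\delta_k$ (Theorem 8). In §4, for $k\ge4$, we plant a design of normalized value $g_k-o(1)$ that polynomials of degree $o(n^{\delta_{k+1}})$ do not detect (Theorem 13). In the low-degree sense, then, polynomial time controls exactly four moments of the spectrum of a design. In §5, we evaluate the limiting gaps. For two of the proportions tested in [PFL], passing to $g_4$ removes $60\%$ and more than $95\%$ of the gap of the natural bound. All of our results are asymptotic, and we make no claim about practical running times.

**Notation.** We let $N:=\{1,\dots,n\}$, we let $\mathbf e$ be an all-one vector, and we write $\operatorname{ldet}$ for $\log\det$. For $T\subset N$, $Q_T$ is the diagonal projection onto the coordinates in $T$. We write $\|\cdot\|$ for the spectral norm of a matrix and for the Euclidean norm of a vector or tensor. For a random variable $Y$, $\|Y\|_{L^q}:=(\mathbb E|Y|^q)^{1/q}$. "With high probability" means with probability $1-o(1)$. The letter $K$ denotes constants that may change from line to line. They may depend on fixed parameters, but never on $n,\ell,q,d$ or a partition $\lambda$.

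## 2 Random instances and quadrature

**The instances.** Fix $\alpha,\beta>0$ with $\alpha+\beta\le1$. Let
$$m:=\lfloor\alpha n\rfloor,\qquad t:=\lfloor\beta n\rfloor,\qquad s:=n-t\ge m,\qquad r:=\min\{m,t\}.$$
For $A\in\mathbb R^{n\times m}$ of full column rank, let $P:=A(A^\top A)^{-1}A^\top$ and $C:=I_n-P$. By the map $\mathcal M$ of [PFL, Thm. 11],
$$z(P):=\max_{|T|=t}\operatorname{ldet}C_{T,T}=\max_{|S|=s}\operatorname{ldet}(A_{S\cdot}^\top A_{S\cdot})-\operatorname{ldet}(A^\top A).$$
We state all bounds as bounds on $z(P)$. Unless we say otherwise, $A$ has independent standard normal entries, so $P$ is a uniformly random projection of rank $m$.

Let $\theta(P,T)\in[0,1]^r$ list the $r$ greatest eigenvalues of $Q_TPQ_T$. Then
$$\operatorname{ldet}C_{T,T}=\sum_{i=1}^r\log(1-\theta_i),\qquad p_j(\theta):=\sum_{i=1}^r\theta_i^j=\operatorname{Tr}(PQ_T)^j\quad(j\ge1).$$
For fixed $T$, the vector $\theta$ has the Jacobi density
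$$\varrho(\theta)\propto\prod_i\theta_i^{(|m-t|-1)/2}(1-\theta_i)^{(n-m-t-1)/2}\prod_{i<j}|\theta_i-\theta_j|.$$
By Wachter's theorem [Wa], $p_j(\theta)/n\to\nu_j:=\int y^j\,d\nu$ in probability. Here $\nu$ has mass $\min\{\alpha,\beta\}$ and density
$$\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi y(1-y)}\quad\text{on }[y_-,y_+],\qquad y_\pm:=\Big(\sqrt{\alpha(1-\beta)}\pm\sqrt{\beta(1-\alpha)}\Big)^2.$$
We have $\nu_1=\alpha\beta$ and $\nu_2=\alpha\beta(\alpha+\beta-\alpha\beta)$. We also use the standard integral (see, e.g., [Ro])
$$g_\infty:=\int\log(1-y)\,d\nu=(1-\alpha)\log(1-\alpha)+(1-\beta)\log(1-\beta)-(1-\alpha-\beta)\log(1-\alpha-\beta).$$

**Quadrature.** For odd $k$, let $\sigma_k$ be the Gauss rule for $\nu$ with $(k+1)/2$ nodes. For even $k$, let it be the Gauss–Radau rule with a fixed node at $0$ and $k/2$ free nodes. In both cases, $\sigma_k$ is a positive measure on $[0,1)$ having the same moments of orders $0,\dots,k$ as $\nu$. We define
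$$g_k:=\int\log(1-y)\,d\sigma_k .$$
In particular, $g_0=0$ and $g_1=\min\{\alpha\log(1-\beta),\,\beta\log(1-\alpha)\}$.

**Lemma 1.** *There is a polynomial $H_k(y)=\sum_{j=0}^kc_{k,j}y^j$ with $H_k(y)\ge\log(1-y)$ on $[0,1)$ and $\int H_k\,d\nu=g_k$. The sequence $g_k$ decreases strictly to $g_\infty$.*

*Proof.* Let $H_k$ interpolate $\log(1-y)$ at the nodes, doubly at the free ones. Let $\omega_k$ be the monic polynomial of degree $k+1$ with these zeros. It is nonnegative on $[0,1)$, and all derivatives of $\log(1-y)$ are negative. So the Hermite remainder formula gives $H_k(y)\ge\log(1-y)$, with equality only at the nodes. Hence $g_k=\int H_k\,d\sigma_k=\int H_k\,d\nu\ge g_\infty$.

Also, $g_{k+1}\le\int H_k\,d\sigma_{k+1}=g_k$. Equality would force $\int\omega_k\,d\sigma_{k+1}=0$, but this integral is $\int\omega_k\,d\nu>0$. Finally, $\sigma_k\to\nu$ weakly, and $\log(1-y)$ is upper semicontinuous and bounded above. So $\limsup g_k\le g_\infty$. ∎

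By rounding the weights of $n\sigma_k$, we obtain $\theta^{(k)}\in[0,1)^r$ with
$$p_j(\theta^{(k)})=n\nu_j+O(1)\quad(1\le j\le k),\qquad \sum_i\log(1-\theta_i^{(k)})=ng_k+O(1).\tag{1}$$
For every $T$, some projection $P^*$ of rank $m$ has $\theta(P^*,T)=\theta^{(k)}$. To see this, take orthonormal vectors $u_1,\dots,u_r$ supported on $T$ and $u_1',\dots,u_m'$ supported off $T$. Project onto the span of the vectors $(\theta_i^{(k)})^{1/2}u_i+(1-\theta_i^{(k)})^{1/2}u_i'$ for $i\le r$, and $u_i'$ for $i>r$.

Next, we consider the basic bounds, as defined in [PFL, §3].

**Proposition 2.** *With high probability:*

1. *the spectral bound is $ng_0$;*
2. *the natural (NLP-Id) bound is $n\alpha\log(1-\beta)+o(n)$, and the diagonal and factorization bounds are $n\beta\log(1-\alpha)+o(n)$;*
3. *uniformly in the scalar scaling parameter $\gamma>0$, the linx bound is at least $ng_1-o(n)$, and the BQP bound is at least $ng_2-o(n)$.*

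*Proof.* Item 1 holds because $C$ has $n-m\ge t$ eigenvalues equal to $1$.

Each $P_{ii}$ has a beta distribution, so $\max_i|P_{ii}-\alpha|=o(1)$ with high probability. This gives the diagonal bound. By the arithmetic–geometric mean inequality, the natural bound is at most $m\log(s\max_iP_{ii}/m)$, and the factorization bound is at most $t\log\max_iC_{ii}$. At the barycenters of their feasible regions, the objective values are $m\log(s/n)$ and $t\log(1-m/n)$. Item 2 follows.

For item 3, take $P^*$ as above, $C^*:=I_n-P^*$ and $Q:=Q_T$. Every $Y\succ0$ satisfies
$$\operatorname{ldet}Y\le m\log\frac{\operatorname{Tr}(P^*Y)}m+(n-m)\log\frac{\operatorname{Tr}(C^*Y)}{n-m}.$$

For linx, take $k=1$ and $Y:=\gamma C^*QC^*+I_n-Q$. By (1), the two ratios are $1-\beta$ and $1-\beta+\gamma\beta$, up to factors $1+o(1)$. Up to such factors, these are the eigenvalues of the linx matrix of $C$ at the barycenter. Because linx is exact at binary points, $\frac12(\operatorname{ldet}Y-t\log\gamma)=ng_1+O(1)$.

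For BQP, take $k=2$ and $Y:=\gamma QC^*Q+I_n-Q$. With $c:=\beta(1-\alpha)(1-\beta)$, the ratios are now $1-\beta+\gamma c$ and $1-\beta+\gamma c+\gamma\beta^2$, up to factors $1+o(1)$. At the average of all binary feasible points, the BQP matrix of $C$ dominates $(1-o(1))\big((1-\beta+\gamma c)I_n+\gamma\beta^2C\big)$. As $\operatorname{ldet}Y-t\log\gamma=ng_2+O(1)$, item 3 follows. ∎

## 3 The quadrature bounds

### 3.1 Definition

A *pseudo-expectation of level $\ell$* on a $0/1$ or $\pm1$ cube is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2\ell$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le\ell$.

**Definition 3.** For $\ell\ge k\ge1$, the *quadrature bound* is
$$z_{k,\ell}(P):=\max\Big\{rc_{k,0}+\sum_{j=1}^kc_{k,j}\,\tilde{\mathbb E}\operatorname{Tr}(P\operatorname{Diag}(x))^j\ :\ \tilde{\mathbb E}(\mathbf e^\top x-t)^2\le1\Big\},$$
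where $\tilde{\mathbb E}$ ranges over the pseudo-expectations of level $\ell$ on $\{0,1\}^n$.

Evaluation at a feasible binary point is allowed in this maximum. So Lemma 1 gives $z_{k,\ell}(P)\ge z(P)$ for *every* projection of rank $m$. The bound is a semidefinite program of size $n^{O(\ell)}$. Its feasible region is bounded and contains a ball of radius $n^{-O(\ell)}$, so it can be computed to within $1$ in time $n^{O(\ell)}$.

Let $[f]_\ell:=\max|\tilde{\mathbb E}f|$, over all pseudo-expectations of level $\ell$. We use three standard properties.

- **(S1)** $[\cdot]_\ell$ is a norm, it is nonincreasing in $\ell$, and it is at least $\max|f|$. It does not increase when variables are fixed or identified.
- **(S2)** $[fg]_{\ell+\ell'}\le[f]_\ell[g]_{\ell'}$. Indeed, let $a:=[f]_\ell$ and $b:=[g]_{\ell'}$. By duality, $a\pm f$ and $b\pm g$ are sums of squares, and $2(ab\pm fg)=(a+f)(b\pm g)+(a-f)(b\mp g)$.
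- **(S3)** Suppose that each of the vectors $u,v$ arises from a constant unit vector by applying constant matrices and at most $\ell$ diagonal matrices of variables. Then $[\langle u,v\rangle]_\ell$ is at most the product of the norms of the constant matrices. This follows from Cauchy–Schwarz, because $\|B\|^2\|u\|^2-\|Bu\|^2$ and $\|u\|^2-\|\operatorname{Diag}(x)u\|^2$ are sums of squares.

### 3.2 Gaussian cycles

Let $G_1,G_2,\dots$ be independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. For $\xi^a\in\{\pm1\}^n$ and $D_a:=\operatorname{Diag}(\xi^a)$, let
$$F_j(\xi^1,\dots,\xi^j):=\operatorname{Tr}(D_1G_1\cdots D_jG_j).$$
In §3.3, we reduce the analysis of $z_{k,\ell}$ to these polynomials.

To treat both parities of $j$, consider a fixed loopless multigraph $\Gamma$ with $e$ edges and no isolated vertices. It has *marked* vertices $1,\dots,2h$ and $u$ unmarked vertices, and $\{1,2\},\dots,\{2h-1,2h\}$ are among its edges. Give each edge $vw$ an orientation and its own independent copy $G^{vw}$ of $G_1$. Let
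$$F_\Gamma(\xi):=\sum_{i:V(\Gamma)\to N}\ \prod_{vw}G^{vw}_{i_vi_w}\prod_{v=1}^{2h}\xi^v_{i_v}.$$

For $\ell\le n/2$, we define a Kikuchi matrix $M_n$. Its rows are the tuples $I=(I_1,\dots,I_{2h})$ of subsets of $N$ with $|I_v|=\ell$ for odd $v$ and $|I_v|=\ell-1$ for even $v$. Its columns $J$ have these sizes interchanged. If $I_v\triangle J_v=\{i_v\}$ for every $v$, then the $(I,J)$ entry is the coefficient of $\prod_v\xi^v_{i_v}$ in $F_\Gamma$. All other entries are zero.

Writing $\xi^I$ for the monomial indexed by $I$, we have $\sum_{I,J}(M_n)_{IJ}\xi^I\xi^J=\binom{n-1}{\ell-1}^{2h}F_\Gamma(\xi)$. The order of $M_n$ is $\binom n\ell^h\binom n{\ell-1}^h$. Therefore
$$[F_\Gamma]_{2h\ell}\le(2n/\ell)^h\|M_n\|.\tag{2}$$
On the other hand, let the variables range over the complex unit circle. Then $M_n$ is a submatrix, in the monomial basis, of multiplication by $F_\Gamma(\xi^1,\overline{\xi^2},\xi^3,\overline{\xi^4},\dots)$. Splitting into real and imaginary parts gives
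$$\|M_n\|\le4^h\max_{\xi\in\{\pm1\}^{2hn}}|F_\Gamma(\xi)|.\tag{3}$$
The next lemma lets us apply (3) in a much smaller dimension.

**Lemma 4.** *Let $Y_n:=n^{(e-h-u)/2}\|M_n\|$. For integers $q\ge\ell$ and $n\ge n'>\ell+q$,*
$$\|Y_n\|_{L^{2q}}\le n^{h\ell/q}\Big(1-\frac{\ell+q}{n'}\Big)^{-(h+u)/2}\|Y_{n'}\|_{L^{2q}}.$$

*Proof.* Let $\hat M_n:=n^{e/2}M_n$, so that the Gaussians have variance $1$. Fix a row $I$. Expand $\mathbb E((\hat M_n\hat M_n^\top)^q)_{II}$ over closed walks of length $2q$, in which every step assigns a label $i_v$ to every vertex of $\Gamma$. All terms are nonnegative. In a nonzero term, each edge of $\Gamma$ contributes at most $q$ distinct Gaussians.

Call a label of $v$ *new* if it is not in $I_v$, where $I_v:=\emptyset$ for unmarked $v$. In each step, one of the vertices $2a-1,2a$ has its label deleted from the current set. So at most one of the two receives a new label for the first time. When this happens, the Gaussian on their edge also occurs for the first time. Hence these two vertices together have at most $q$ new labels. An unmarked vertex has at most $q$ labels, as we see from any incident edge. So a nonzero term has $b\le(h+u)q$ new labels.

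Group the walks that differ only by renaming the new labels of each vertex. The groups, and the value of a walk in a group, do not depend on the dimension. A group has at most $n^b$ members in dimension $n$, and at least $(n'-\ell-q)^b$ members in dimension $n'$. So
$$\mathbb E((\hat M_n\hat M_n^\top)^q)_{II}\le\Big(\frac n{n'-\ell-q}\Big)^{(h+u)q}\,\mathbb E\|\hat M_{n'}\|^{2q}.$$
It remains to sum over the at most $n^{2h\ell}$ rows. ∎

**Lemma 5.** *We have $\mathbb E[F_1]_1\le\sqrt n$. For fixed $j\ge2$ and $1\le\ell\le n/(8\log n)$,*
$$\mathbb E[F_j]_{2j\ell}\le K\sqrt\ell\,(n/\ell)^{j/4}(\log n)^j.$$

*Proof.* The first claim follows from $[F_1]_1\le\sum_i|(G_1)_{ii}|$.

Let $q:=\lceil\ell\log n\rceil$ and $n':=4q\le n$. By Lemma 4, $\mathbb EY_n\le K\|Y_{n'}\|_{L^{2q}}$. Let $\phi:=\operatorname{diag}(G_1D_2G_2\cdots D_jG_j)$, so that $F_j=\langle\xi^1,\phi\rangle$.

Consider dimension $n'$, fix $\xi$, and condition on $G_2,\dots,G_j$. The coordinates of $\phi$ are independent centered Gaussians of variance at most $\prod_{a\ge2}\|G_a\|^2/n'$. So $\|\phi\|$ has bounded $L^{n'}$ norm. Taking a maximum over at most $2^{jn'}$ choices of $\xi$ multiplies this bound by at most $2^j$. Thus, in dimension $n'$,
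$$\big\|\max\nolimits_\xi\|\phi\|\big\|_{L^{n'}}\le K.\tag{4}$$

*Even $j$.* Take $\Gamma$ to be the $j$-cycle, with $(e,h,u)=(j,j/2,0)$. From (3), (4) and $|F_j|\le\sqrt{n'}\|\phi\|$, we get
$$\mathbb EY_n\le K(\ell\log n)^{j/4+1/2}.\tag{5}$$
As $\|M_n\|=n^{-j/4}Y_n$, the claim follows from (2).

*Odd $j$.* Cauchy–Schwarz gives $[F_j]^2\le n[\langle\phi,\phi\rangle]$, at level $2j\ell$. In the second factor $\phi$, we replace $G_1,\dots,G_j$ by independent copies, one at a time. Given the other matrices, the current polynomial is $B(G_a,G_a)$ for a bilinear map $B$. For independent copies $G',G''$,
$$B(G_a,G_a)=\mathbb E_{G_a}B(G_a,G_a)+2\,\mathbb E\big(B(G',G'')\ \big|\ (G'+G'')/\sqrt2=G_a\big).$$
Write the coordinates of the two factors as $u_i^\top G_av_i$ and $u_i'^\top G_av_i'$. The first term on the right is $\frac1n\sum_i\langle u_i\otimes v_i,u_i'\otimes v_i'\rangle$, whose expected norm is at most $K$ by (S3).

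By Jensen's inequality and (S1), we obtain $\mathbb E[\langle\phi,\phi\rangle]\le K+2^j\,\mathbb E[F_\Gamma]$. Here $\Gamma$ consists of two $j$-cycles sharing one unmarked vertex, so $(e,h,u)=(2j,j-1,1)$. By (2)–(4),
$$\mathbb E[F_\Gamma]\le K(n/\ell)^{j-1}(n'/n)^{j/2}\le K(n/\ell)^{j/2-1}(\log n)^{j/2},$$
which gives the claim. ∎

For $j=4$ and constant $\ell$, the logarithm in Lemma 5 makes the estimate useless. We remove it by iterating Lemma 4.

**Lemma 6.** *For $\ell\ge2$ and $n\ge\ell^{32}$, we have $\mathbb E[F_4]_{4\ell}\le Kn\,\ell^{-1/2}(\log\ell)^{3/2}$.*

*Proof.* Let $\Gamma$ be the $4$-cycle, so $Y_n=n\|M_n\|$. We first show that $Y_n$ is concentrated. Let $R$ be the $n^2\times n^2$ matrix with entries
$$R_{(i_1,i_3),(i_2,i_4)}:=(G_1)_{i_1i_2}(G_2)_{i_2i_3}(G_3)_{i_3i_4}(G_4)_{i_4i_1}.$$
Group the entries of $M_n$ according to $(I_v\cap J_v)_v$. Each group is a submatrix of $R$, and each row or column belongs to $\ell^2$ groups. By Cauchy–Schwarz, $\|M_n\|\le\ell^2\|R\|$.

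The $(i_1,i_2)$ block of $R$ is $(G_1)_{i_1i_2}\operatorname{Diag}((G_2)_{i_2\cdot})\,G_3\operatorname{Diag}((G_4)_{\cdot i_1})$. So, for arbitrary matrices $G_1,\dots,G_4$,
$$\|M_n\|\le\ell^2\|G_1\|_F\|G_2\|_{\max}\|G_3\|\,\|G_4\|_{\max},$$
where $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\max}$ is the greatest absolute entry.

Because $M_n$ is linear in $G_1$, the gradient of $Y_n$ with respect to $\sqrt nG_1$ has norm at most $\sqrt n\,\ell^2\|G_2\|_{\max}\|G_3\|\|G_4\|_{\max}$. The other three matrices behave symmetrically. For a locally Lipschitz function $Y$ of standard Gaussians, $\|Y-\mathbb EY\|_{L^{2q}}\le K\sqrt q\,\big\|\|\nabla Y\|\big\|_{L^{2q}}$ [Pi]. Hence, for $q\le n$,
$$\|Y_n-\mathbb EY_n\|_{L^{2q}}\le K\ell^2(q+\log n)^{3/2}n^{-1/2}.\tag{6}$$

For $n\ge\ell^{32}$, apply Lemma 4 with $n':=\lceil\sqrt n\rceil$ and $q:=\lceil n^{1/12}\rceil$, and then apply (6) in dimension $n'$. This gives
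$$\mathbb EY_n+1\le(1+Kn^{-1/20})(\mathbb EY_{\lceil\sqrt n\rceil}+1).$$
Iterate until the dimension $n_0$ lies in $[\ell^{16},\ell^{32})$. The dimension is at least halved each time, so the product of the factors is bounded by an absolute constant. By (5), $\mathbb EY_{n_0}\le K(\ell\log\ell)^{3/2}$. So $\mathbb EY_n$ obeys a bound of the same form, and (2) completes the proof. ∎

### 3.3 From cycles to projections

Fix $k\ge4$. If $k=4$, we call a level *admissible* when it is a constant independent of $n$. If $k\ge5$, we fix $\delta\in(\delta_k,1)$, and the admissible levels are the constant multiples of $\lceil n^\delta\rceil$. For $j\ge5$, the inequality $\delta/2+(1-\delta)j/4<1$ is equivalent to $\delta>\delta_j$. So by Lemmas 5 and 6, for every $\eta>0$, some admissible $\ell$ satisfies
$$\mathbb E[F_j]_\ell\le\eta n\qquad\text{for all }j\le k\text{ and all large }n.\tag{7}$$
We call a random polynomial $f$ *negligible* if, for every $\eta>0$, some admissible $\ell$ has $\mathbb P([f]_\ell>\eta)\le\eta$ for all large $n$.

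Let $W:=AA^\top/n$, $X:=\operatorname{Diag}(x)$ and $\bar x:=\mathbf e^\top x/n$. For a word $w$ in the letters $W$ and $X$, let $\tau_w(x):=\frac1n\operatorname{Tr}w$.

**Lemma 7.** *For every fixed word $w$ with at most $k$ letters $X$, there are deterministic univariate polynomials $\psi_w$, with degree and coefficients bounded uniformly in $n$, such that $\tau_w-\psi_w(\bar x)$ is negligible.*

*Proof.* We use induction on the number $L$ of letters $W$. If $L=0$, then $\tau_w$ is $1$ or $\bar x$.

Otherwise, regard $\tau_w$ as a multilinear function of its $2L$ factors $A$. For a partial matching $\pi$ of these factors, let $\tau_w^\pi$ be the result of replacing each matched pair by its covariance. The Wick product is $\tau_w^\circ:=\sum_\pi(-1)^{|\pi|}\tau_w^\pi$.

Contracting one pair contributes a factor $1/n$, increases the number of traces by at most one, and creates no letter $X$. So, for $\pi\neq\emptyset$, $\tau_w^\pi$ is a bounded deterministic multiple of a product of terms $\tau_{w'}$ covered by the induction hypothesis. By (S2), it suffices to show that $\tau_w^\circ$ is negligible.

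If $w$ contains no $X$, then $\tau_w^\circ=\tau^\circ_{Xw}(\mathbf e)$. So, using $X^2=X$, we may assume that $w=XW^{L_1}\cdots XW^{L_j}$, with $1\le j\le k$ and all $L_a\ge1$. For independent copies $A_1,\dots,A_{2L}$ of $A$, Wick's formula gives
$$\tau_w^\circ=(2L)^L\,\mathbb E\Big(\tau_w(A_1,\dots,A_{2L})\ \Big|\ (2L)^{-1/2}\textstyle\sum_iA_i=A\Big).$$
Hence $\mathbb E[\tau_w^\circ]_\ell\le\frac Kn\mathbb E[\operatorname{Tr}(XB_1\cdots XB_j)]_\ell$. Here $B_a=n^{-1/2}A_a'R_a$, where $A_a'$ is a copy of $A$ and $R_a$ is a product of further normalized copies and their transposes. All copies are independent, and $\mathbb E\|R_a\|\le K$.

Given $R_a$, the rows of $B_a$ are independent Gaussian vectors with covariance at most $\|R_a\|^2I_n/n$. Adding a conditionally independent centered Gaussian matrix therefore turns $B_a$ into a copy of $\|R_a\|G_a$. By Jensen's inequality, we may replace every $B_a$ by $G_a$, at the cost of a constant factor.

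Finally, substitute $X=(I_n+\operatorname{Diag}(\xi))/2$ and use (S1). We obtain $\mathbb E[\tau_w^\circ]_\ell\le\frac Kn\mathbb E[F_j]_\ell$, and (7) applies. ∎

**Theorem 8.** *Fix $\alpha,\beta$ as in §2 and $\varepsilon>0$, and let $A$ have independent standard normal entries.*

1. *There is a constant $\ell$ such that $z_{4,\ell}(P)\le n(g_4+\varepsilon)$ with probability $1-e^{-\Omega(n)}$.*
2. *For fixed $k\ge5$ and $\delta\in(\delta_k,1)$, there is a level $\ell=O(n^\delta)$ such that $z_{k,\ell}(P)\le n(g_k+\varepsilon)$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* Let $\eta\in(0,1)$. In this proof, $K$ does not depend on $\eta$. With high probability, the nonzero eigenvalues of $W$ lie in $[(1-\sqrt\alpha)^2/2,\,5]$. So a fixed polynomial $\chi$ satisfies $\|P-\chi(W)\|\le\eta$ with high probability.

By (S3) and Lemma 7, there are an admissible $\ell$ and deterministic polynomials $\psi_j$, with bounded degrees and coefficients, such that, with probability at least $3/4$,
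$$\big[\tfrac1n\operatorname{Tr}(PX)^j-\psi_j(\bar x)\big]_\ell\le K\eta\qquad(1\le j\le k).$$
Evaluating at one fixed feasible point and using Wachter's theorem, we see that $|\psi_j(t/n)-\nu_j|\le K\eta$ for large $n$.

If $\tilde{\mathbb E}$ is feasible in Definition 3, then $\tilde{\mathbb E}(\bar x-t/n)^2\le n^{-2}$. By Cauchy–Schwarz, $\tilde{\mathbb E}\psi_j(\bar x)=\psi_j(t/n)+O(1/n)$. Therefore, with probability at least $3/4$,
$$z_{k,\ell}(P)\le n\Big(\int H_k\,d\nu+K\eta\Big)=n(g_k+K\eta).$$

By (S3), $|z_{k,\ell}(P)-z_{k,\ell}(P')|\le Kn\|P-P'\|$. A function on $SO(n)$ that is $1$-Lipschitz in the Frobenius norm exceeds its median by $\eta$ with probability $e^{-\Omega(\eta^2n)}$ [Me]. Apply this to $z_{k,\ell}/(Kn)$, and take $\eta$ small. ∎

**Corollary 9.** *On these instances, $z(P)/n\to g_\infty$ in probability. For every $\varepsilon>0$, there is a $\delta<1$ such that a quadrature bound computable in time $\exp(n^\delta)$ has gap at most $\varepsilon n$ with high probability.*

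*Proof.* The average of $\det C_{T,T}$ over all $T$ is $\binom{n-m}t/\binom nt=\exp(ng_\infty+o(n))$. Combine this with Lemma 1 and Theorem 8. ∎

## 4 A matching low-degree barrier

**Definition 10.** The *planted distribution* $\mathbb P_k$ is generated as follows. Choose $T$ uniformly with $|T|=t$, and take $P^*$ with $\theta(P^*,T)=\theta^{(k)}$. Conjugate $P^*$ by a uniformly random orthogonal matrix commuting with $Q_T$, and call the result $P$. Finally, draw $A$ from the conditional law of a standard normal matrix given its column space, the range of $P$.

By (1), every planted instance has $z(P)\ge ng_k-O(1)$. We write $\mathbb E_k$ for expectation under $\mathbb P_k$, and we keep $\mathbb E$ and $\operatorname{Var}$ for the original distribution. Throughout this section, $\lambda$ is a partition of an integer $d$ with $1\le d\le r/2$. In particular, $d\le n/4$.

### 4.1 Jacobi polynomials at a quadrature point

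Consider polynomials in variables $p_1,p_2,\dots$, where $p_j$ has degree $j$. In degree at most $r$, they are identified with the symmetric polynomials in $\theta$. We declare the monomials $p_\mu$ to be orthogonal, with $\|\prod_jp_j^{c_j}\|^2:=\prod_j(2j)^{c_j}c_j!$. Then multiplication by $p_j$ has adjoint $a_j:=2j\,\partial/\partial p_j$, and
$$\sum_\mu\frac{p_\mu}{\|p_\mu\|^2}=\exp\Big(\sum_j\frac{p_j}{2j}\Big).\tag{8}$$

Let $Z_\lambda=p_1^d+\cdots$ be the zonal polynomial. We evaluate it at a matrix through the traces of the powers. Let $w_\lambda:=f^{2\lambda}/(2d-1)!!$, where $f^{2\lambda}$ counts the standard tableaux of shape $2\lambda$. We use the following facts; see [Mac, Chaps. VI–VII] for the first two, and [JC, Ls] for the third.

- **(Z1)** The $Z_\lambda$ form an orthogonal basis, with $\|Z_\lambda\|^2=2^dd!/w_\lambda$. The coefficient of $p_\mu$ in $Z_\lambda$ has absolute value at most $2^dd!/\|p_\mu\|^2$. Also, $Z_\lambda(I_r)=\prod_{(i,j)\in\lambda}(r+2j-i-1)\ge(r/2)^d$.
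- **(Z2)** By the Pieri rule, $\mathcal E_\lambda:=\operatorname{span}\{Z_\mu:\mu\subseteq\lambda\}$ is preserved by every $a_j$. Hence it is preserved by translations of the variables $p_j$.
- **(Z3)** Let $J_\lambda$ be $Z_\lambda$ minus its $L^2(\varrho)$-projection onto the polynomials of lower degree. This Jacobi polynomial lies in $\mathcal E_\lambda$. It satisfies $\mathcal LJ_\lambda=-\kappa_\lambda J_\lambda$, where
$$\mathcal L:=4\sum_i\varrho^{-1}\partial_{\theta_i}\,\varrho\,\theta_i(1-\theta_i)\,\partial_{\theta_i},\qquad\kappa_\lambda:=2\sum_{(i,j)\in\lambda}(n+4j-2i-2).$$

**Lemma 11.** *We have $J_\lambda(\theta^{(k)})^2\le K^d\,(d!/w_\lambda)\,(n^2/d)^{d/(k+1)}$.*

*Proof.* Let $\Sigma_j:=\sum_{i=1}^{j-1}p_ip_{j-i}$. The chain rule gives
$$\begin{aligned}\mathcal L={}&(mt-np_1)a_1+\sum_{i,j\ge1}(p_{i+j-1}-p_{i+j})a_ia_j\\&+\sum_{j\ge2}\big((m+t+j-1)p_{j-1}-(n+j-1)p_j+\Sigma_{j-1}-\Sigma_j\big)a_j .\end{aligned}$$
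Dividing $\int(\mathcal Lp_j)\varrho=0$ by $n^2$ and passing to the limit, we obtain
$$\nu_j=(\alpha+\beta)\nu_{j-1}+\Sigma_{j-1}(\nu)-\Sigma_j(\nu)\qquad(j\ge2).\tag{9}$$

Substitute $p_j=n\nu_j+y_j$. From now on, the inner product, the operators $a_j$ and the polynomials $Z_\mu$ refer to the variables $y_j$. Write $\mathcal L=-\mathcal A+\sum_{h\ge1}\mathcal B_h$, where $\mathcal A$ preserves the degree and $\mathcal B_h$ lowers it by $h$. The substitution does not change the degree-preserving part. So $\mathcal AZ_\mu=\kappa_\mu Z_\mu$, by (Z3).

The operator $\mathcal B_h$ is a sum of
$$\sum_{j>h}c_j\,y_{j-h}a_j,\qquad c'a_h,\qquad c''\sum_{i+j=h}a_ia_j,$$
and, for $h=1$ only, of $\sum_{i,j}y_iy_ja_{i+j+1}$ and $\sum_{i,j}y_{i+j-1}a_ia_j$. On polynomials of degree at most $d$, we have $|c_j|,|c''|\le Kn$. We also have $|c'|\le Khn$, because (9) and $\nu_1=\alpha\beta$ cancel the terms of order $n^2$.

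The operator $\sum_jy_ja_j$ multiplies a monomial by twice its degree. So, if $\deg f\le d$,
$$\sum_j\|a_jf\|^2\le2d\|f\|^2,\qquad\sum_{i,j}\|a_ia_jf\|^2\le4d^2\|f\|^2.$$
By adjointness and Cauchy–Schwarz, the five operators above have norms at most $Knd$, $Khn\sqrt d$, $Knd\sqrt h$, $Kd^2$ and $Kd^2$. Thus $\|\mathcal B_h\|\le Khnd$ in degree at most $d$.

Write $J_\lambda=\sum_{i=0}^df_i$, with $f_i$ homogeneous of degree $d-i$ in $y$. Then $f_0=Z_\lambda$, and
$$(\kappa_\lambda-\mathcal A)f_i=-\sum_{h=1}^i\mathcal B_hf_{i-h}.$$
By (Z2) and (Z3), $f_i$ is a combination of the $Z_\mu$ with $\mu\subseteq\lambda$ and $|\mu|=d-i$. For such $\mu$, we have $\kappa_\lambda-\kappa_\mu\ge2i(n-2d)\ge in$. So
$$i\|f_i\|\le Kd\sum_{h=1}^ih\|f_{i-h}\|.$$
By induction, $\|f_i\|/\|f_0\|$ is at most the coefficient of $\zeta^i$ in $\exp(Kd\zeta/(1-\zeta))$, because these coefficients satisfy the recursion with equality. Taking $\zeta=1/2$ gives $\|J_\lambda\|\le K^d\|Z_\lambda\|$.

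At $\theta^{(k)}$, we have $|y_j|\le K$ for $j\le k$ by (1), and $|y_j|\le n$ for all $j$. By Cauchy–Schwarz and (8), for $0<\zeta<1$,
$$J_\lambda(\theta^{(k)})^2\le\|J_\lambda\|^2\,\zeta^{-d}\exp\Big(\sum_j\frac{y_j^2\zeta^j}{2j}\Big).$$
For $\zeta:=\frac12(d/n^2)^{1/(k+1)}$, the sum is at most $K+d$. Now apply (Z1). ∎

### 4.2 Polynomials in the entries of a projection

We recall some classical representation theory; see [GW] and [Mac, Chap. VII]. The tensors $X^{\otimes d}$, for symmetric $X$, span a subspace $\bigoplus_\lambda\mathcal W_\lambda$ of $(\mathbb R^n)^{\otimes2d}$. Here $\mathcal W_\lambda$ is the irreducible $GL_n$-module of shape $2\lambda$. The orthogonal projection $\pi_\lambda$ onto $\mathcal W_\lambda$ is a linear combination of permutations of the $2d$ positions, and
$$\langle\pi_\lambda X^{\otimes d},Y^{\otimes d}\rangle=w_\lambda Z_\lambda(XY).\tag{10}$$

Let $\mathcal V_\lambda\subset\mathcal W_\lambda$ consist of the *traceless* tensors, those whose contraction over any two positions vanishes. The $\mathcal V_\lambda$ are pairwise inequivalent, absolutely irreducible $O(n)$-modules. In each of them, the vectors fixed by $O(t)\times O(n-t)$ form a space of dimension at most one. The hook-content formula gives
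$$\dim\mathcal V_\lambda\le\dim\mathcal W_\lambda\le w_\lambda(2n)^{2d}/d!\,.\tag{11}$$

Let $v_\lambda(X)$ be the orthogonal projection of $X^{\otimes d}$ onto $\mathcal V_\lambda$. The orthogonal complement of the traceless tensors is spanned by tensors having a factor $I_n$ in two of the positions. So $v_\lambda(X+cI_n)=v_\lambda(X)$.

Moreover, pairing such a tensor with $P^{\otimes d}$ gives a polynomial of degree less than $d$ in $P$, because $P^2=P$ and $\operatorname{Tr}P=m$. Hence a polynomial of degree at most $D$ in $P$ has the form
$$f(P)=\mathbb Ef+\sum_{1\le|\lambda|\le D}\langle f_\lambda,v_\lambda(P)\rangle,\qquad f_\lambda\in\mathcal V_\lambda.\tag{12}$$
By Schur orthogonality, the terms are uncorrelated, with variances $\|f_\lambda\|^2\|v_\lambda(P)\|^2/\dim\mathcal V_\lambda$. Note that $\|v_\lambda(P)\|$ depends only on the rank of $P$.

**Lemma 12.** *For projections $P$ of rank $m$ and sets $T$ of size $t$:*

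1. $\langle v_\lambda(P),v_\lambda(Q_T)\rangle=w_\lambda J_\lambda(\theta(P,T))$;
2. $\|v_\lambda(P)\|^2$ *and* $\|v_\lambda(Q_T)\|^2$ *are at least* $w_\lambda(r/8)^d$;
3. *for uniformly random $T$,* $\|\mathbb E_Tv_\lambda(Q_T)\|^2\le K^dw_\lambda\,d!\,(n/d)^{d/2}$.

*Proof.* 1. By (10), the left-hand side is $w_\lambda Z_\lambda(PQ_T)$ plus a polynomial of degree less than $d$ in $P$. This remainder is invariant under the stabilizer of $Q_T$. By the first fundamental theorem of invariant theory, it is a polynomial in traces of words in $P$ and $Q_T$. So it is a symmetric polynomial in $\theta$ of degree less than $d$. The left-hand side is orthogonal to all polynomials of lower degree, so it equals $w_\lambda J_\lambda$.

2. Choose orthonormal vectors $b_1,\dots,b_r$ in the range of $P$ and $b_1',\dots,b_r'$ in its kernel. Let $B:=\sum_j(b_j+\mathrm ib_j')(b_j+\mathrm ib_j')^\top$. Then $B^2=0$ and $\operatorname{Tr}B=0$, so $\pi_\lambda B^{\otimes d}$ is traceless. The matrices $BP$ and $B\bar B$ have $r$ nonzero eigenvalues, equal to $1$ and to $4$, respectively. By (10) and Cauchy–Schwarz,
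$$w_\lambda Z_\lambda(I_r)=\langle\pi_\lambda B^{\otimes d},v_\lambda(P)\rangle\le\big(4^dw_\lambda Z_\lambda(I_r)\big)^{1/2}\|v_\lambda(P)\|.$$
Now use (Z1). The same argument applies to $Q_T$.

3. Let $\tilde Q_T:=Q_T-\frac tnI_n$, and let $T'$ be an independent copy of $T$. Then
$$\|\mathbb E_Tv_\lambda(Q_T)\|^2\le\|\pi_\lambda\mathbb E_T\tilde Q_T^{\otimes d}\|^2=w_\lambda\,\mathbb E_{T,T'}Z_\lambda(\tilde Q_T\tilde Q_{T'}).$$
For this matrix, $p_1=|T\cap T'|-t^2/n$, and $|p_j|\le n$ for all $j$. Let $\zeta:=\sqrt{d/n}\le1/2$. By (Z1) and (8),
$$|Z_\lambda|\le2^dd!\,\zeta^{-d}\exp\big(|p_1|\zeta/2+n\zeta^2/2\big).$$
Hoeffding's bound for the hypergeometric distribution gives $\mathbb E_{T,T'}\,e^{|p_1|\zeta/2}\le2e^{d/32}$. ∎

### 4.3 The barrier

**Theorem 13.** *Fix $\alpha,\beta$ as in §2 and $k\ge4$, and let $D=o(n^{\delta_{k+1}})$. Uniformly over polynomials $f$ of degree at most $D$ in the entries of $A$, or in the entries of $C$,*
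$$|\mathbb E_kf-\mathbb Ef|\le o(1)\sqrt{\operatorname{Var}f}.$$

*Proof.* First, we reduce to polynomials in $P$. Under both distributions, $A=UB$, where the columns of $U$ are an orthonormal basis of the range of $P$. The matrix $B$ is independent of $P$, and it has the same left $O(m)$-invariant law in both cases. So $\mathbb E(f(A)\mid P)$ is an $O(m)$-invariant polynomial in $U$, and hence a polynomial of degree at most $D$ in $P=UU^\top$. Conditioning preserves both means and does not increase the variance.

Under $\mathbb P_k$, the conditional mean of $v_\lambda(P)$ given $T$ is the projection of $v_\lambda(P^*)$ onto the vectors fixed by the stabilizer of $Q_T$. These are the multiples of $v_\lambda(Q_T)$. By item 1 of Lemma 12,
$$\mathbb E_kv_\lambda(P)=\frac{w_\lambda J_\lambda(\theta^{(k)})}{\|v_\lambda(Q_T)\|^2}\;\mathbb E_Tv_\lambda(Q_T).$$
By (12) and Cauchy–Schwarz,
$$(\mathbb E_kf-\mathbb Ef)^2\le\operatorname{Var}f\sum_{1\le|\lambda|\le D}\frac{\dim\mathcal V_\lambda}{\|v_\lambda(P)\|^2}\,\|\mathbb E_kv_\lambda(P)\|^2.$$
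By (11) and Lemmas 11 and 12, the term of a partition of $d$ is at most
$$K^d\cdot\frac{n^d}{d!}\cdot\frac{d!\,(n^2/d)^{d/(k+1)}}{w_\lambda\,n^{2d}}\cdot w_\lambda\,d!\Big(\frac nd\Big)^{d/2}\ \le\ \Big(K\,\big(d^{\,k-1}/n^{k-3}\big)^{1/(2k+2)}\Big)^d.$$
There are at most $2^d$ partitions of $d$, and $D^{k-1}=o(n^{k-3})$. So the sum is $o(1)$. ∎

We obtain unconditional limits for two classes of bounds. The second class consists of spectral-norm bounds whose typical size is established by the trace method.

**Corollary 14.** *Fix $k\ge4$, and suppose that $\hat z(A)\ge z(P)$ for every $A$ of full column rank. Here, polynomials are in the entries of $A$, or in those of $C$.*

1. *If $\hat z$ is a polynomial of degree $o(n^{\delta_{k+1}})$ and $\operatorname{Var}\hat z=O(n^2)$, then $\mathbb E\hat z\ge n(g_k-o(1))$.*
2. *Let $\hat z=\|M\|-cn$, where $c$ is a constant and $M$ is a matrix of order $R$ whose entries are polynomials of degree at most $D$. If the integer $q$ satisfies $\log(2R)=o(q)$ and $qD=o(n^{\delta_{k+1}})$, then $\big\|\|M\|\big\|_{L^{4q}}-cn\ge n(g_k-o(1))$.*

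*Proof.* Under $\mathbb P_k$, we always have $\hat z\ge ng_k-O(1)$. So item 1 follows from Theorem 13. For item 2, apply Theorem 13 to $f:=\operatorname{Tr}(MM^\top)^q$. For large $n$, this gives
$$\mathbb E_k\|M\|^{2q}\le\mathbb E_kf\le2\|f\|_{L^2}\le2R\,(\mathbb E\|M\|^{4q})^{1/2}.$$
Now take $2q$-th roots. ∎

**Remark 15.** A valid bound that is at most $n(g_k-\varepsilon)$ with high probability distinguishes the random instances from $\mathbb P_k$. Because $g_{k+1}<g_k$, Theorem 8 provides such a test in time $\exp(n^\delta)$ for every $\delta>\delta_{k+1}$. Theorem 13 rules out separation by polynomials of degree $n^\delta$ for every $\delta<\delta_{k+1}$. This is the sense in which the exponents match.

If $\mathbb P_4$ cannot be distinguished from the random instances in polynomial time, then $g_4$ is exactly the infimum of the normalized values that can be certified in polynomial time. We do not prove this hypothesis. Low-degree estimates are evidence for such hypotheses, but they do not imply them in general; see [CL], which also studies their consequences for eigenvalue tests.

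## 5 Numerical values of the gaps

We consider two of the proportions used in [PFL, §5.2].

**Example 16.** Let $\alpha=\beta=1/2$, so $m\approx s\approx n/2$. Then $2\nu$ is the law of $1-|1-\zeta|^2/4$ for $\zeta$ uniform on the unit circle. We obtain $2\sigma_k$ by taking $\zeta$ uniform on the roots of $\zeta^{k+1}=-1$. The product of $|1-\zeta|$ over these roots is $2$. Hence
$$g_\infty=-\log2,\qquad g_k-g_\infty=\frac{\log2}{k+1}.$$

**Example 17.** Let $\alpha=\beta=1/3$. Then $g_\infty=\frac43\log2-\log3$, and $9^j\nu_j=1,5,29,181$ for $j=1,\dots,4$, by (9). The free nodes of $\sigma_1,\dots,\sigma_4$ are $\{\frac13\}$, $\{\frac59\}$, $\{\frac19,\frac23\}$ and $\{\frac{9\pm\sqrt{17}}{18}\}$.

**Table 1.** Limiting gaps per design point, $g_k-g_\infty$.

| $k$ | Bound | $\alpha=\beta=\frac12$ | $\alpha=\beta=\frac13$ |
|---|---|---|---|
| 0 | spectral | 0.6931 | 0.1744 |
| 1 | natural, diagonal, factorization; lower limit for linx | 0.3466 | 0.0393 |
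| 2 | lower limit for BQP | 0.2310 | 0.0122 |
| 4 | approached by $z_{4,\ell}$ in polynomial time | 0.1386 | 0.0017 |

**Remark 18.** By Proposition 2 and Corollary 9, the limiting gap of the natural bound is $\alpha\log(1-\beta)-g_\infty$. For $\alpha+\beta<1$, its derivative in $\alpha$ is $\log\frac{(1-\alpha)(1-\beta)}{1-\alpha-\beta}>0$. The greatest eigenvalue of $C$ has multiplicity $n-m$. So, for this bound and these instances, the limiting gap decreases as that multiplicity grows, which accounts for the trend reported in [PFL, §5.3].
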